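\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Almost global convergence of emergence-oriented\\ circular formation at high gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n\ge3$ unicycles of common speed $v$ in cyclic pursuit under the steering law of Yao, Yao and Hu, which prescribes neither a radius nor a spacing. The known stability results for this law are local, and for general $n$ they require the gain $k=\pm2v$. We prove that, whenever $|k|\ge2\pi nv$, almost every initial state gives a solution along which consecutive vehicles stay apart and the relative state converges to a single circular formation. The linear order of this threshold is optimal, since at $|k|=v\cot(\pi/n)$ an open set of initial states collapses to a point in finite time. For all gains outside an explicit finite set, we obtain the same convergence from almost every state of an explicit region. The proofs rest on a monotone function attached to each pursuer and on an identity for the area of the pursuit polygon. To describe the possible limits, we also count the unstable eigenvalues of every circular formation at every nonzero gain. The count shows that the conjectured instability of irregular formations holds for $0<|k|\le2v$ and fails for $|k|>4v/\sqrt3$.
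\end{abstract}

\section{Introduction}
Steering nonholonomic vehicles onto a common circle is a basic problem of multi-agent coordination. If the radius is prescribed, Lyapunov designs give global convergence \citep{sep07}. Less is known when no geometric data are supplied and each vehicle reacts only to the next one. For the cyclic pursuit laws of \citet{mar04,mar06} and \citet{zhe09}, the circular equilibria are equally spaced, and their stability is decided by linearization.

\citet{yao25} introduced a law with one gain $k$ under which every circular formation is an equilibrium, whatever its radius and spacing. Their main theorem is a local criterion: a connected component of the set of circular formations is locally asymptotically stable if, at each of its points, $2n-3$ specified eigenvalues have negative real parts. Call a formation regular if the vehicles appear on the circle in their pursuit order. They verified the criterion for small groups and conjectured that regular formations are the only stable ones.

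The strongest result known to us is the dichotomy in \citet{yao27}, where the regular half is attributed to the authors' earlier work. For $k=\pm2v$, every $n$, and the direction of rotation favored by the sign of $k$, the regular formations form a locally asymptotically stable set and the irregular ones are unstable. This result is also local. It does not say whether a group that starts far from a circle ever forms one, although that is the behavior the law was designed for. Such a group might disperse, collapse, suffer a collision, or change its shape forever. This paper addresses that question for the unmodified law and every $n\ge3$. It makes three contributions.

First, we replace the local criterion by a global one (Theorem~\ref{thm-criterion}). Suppose that $k$ avoids an explicit finite set. Then, apart from a null set of initial states, every solution whose overall size stays bounded away from zero and infinity converges to a single circular formation. No spectral hypothesis and no closeness to a circle are needed.

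Second, we show that every solution satisfies the size condition when $|k|\ge2\pi nv$. This gives almost global convergence (Theorem~\ref{thm-main}), our main result. The conclusion is false at $|k|=v\cot(\pi/n)$, so any such threshold must grow linearly with $n$ (Theorem~\ref{thm-collapse}). For smaller gains outside the finite set, including $k=\pm2v$, we verify the size condition on an explicit region (Theorem~\ref{thm-region}).

Third, we count the unstable eigenvalues of every circular formation for every $k\ne0$ (Theorem~\ref{thm-count}). In the favored direction, regular formations are stable at every nonzero gain. Irregular formations are all unstable if $0<|k|\le2v$, but some are stable if $|k|>4v/\sqrt3$. Thus the conjecture of \citet{yao25} is false in general.

Several of our tools have precedents. The linearization follows \citet{mar04} and \citet{yao25}. For $k=\pm2v$, the roots on the imaginary axis and their multiplicities were determined in \citet{yao27}. Our count resembles the Morse index formula of \citet{pan11} for the area of a polygonal linkage. A different monotone function for each pursuer is used in constant bearing pursuit \citep{gal09}, and our treatment of collisions uses the blow-up idea of \citet{mcg74}.

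Section~\ref{sec-problem} fixes the model, and section~\ref{sec-local} treats local stability. Section~\ref{sec-criterion} develops the global criterion, which section~\ref{sec-global} applies. Section~\ref{sec-conclusion} lists open questions. The longer proofs are collected in the appendix.

\section{Problem formulation and preliminaries}\label{sec-problem}
This section introduces the closed-loop system, its equilibria, and the standard facts used later. Throughout, $n\ge3$, indices are taken modulo $n$, and $j$ is the imaginary unit.

\subsection{Cyclic pursuit model}
Vehicle $i$ has position $z_i\in\mathbb C$ and heading $\theta_i$, with $\dot z_i=ve^{j\theta_i}$ and $\dot\theta_i=\omega_i$. We call the pair $(i,i+1)$ link $i$ and write
\[
z_{i+1}-z_i=\rho_ie^{j\phi_i},\qquad \alpha_i=\phi_i-\theta_i,\qquad \psi_i=\theta_{i+1}-\phi_i,\qquad \varepsilon_i=\psi_i-\alpha_i .
\]
With $\beta_i=\theta_i-\theta_{i+1}-\pi$, the law of \citet{yao25} is
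\begin{equation}\label{eq-law}
\omega_i=\frac{2v}{\rho_i}\sin\alpha_i+\frac{k}{\rho_i}\bigl(\cos\alpha_i+\cos(\alpha_i+\beta_i)\bigr).
\end{equation}
Put $\kappa=-k/v$ and rescale time so that $v=1$. Since $\alpha_i+\beta_i=-\psi_i-\pi$, the closed loop is
\begin{subequations}\label{eq-sys}
\begin{align}
\dot\rho_i&=\cos\psi_i-\cos\alpha_i,\label{eq-rho}\\
\rho_i\dot\alpha_i&=\sin\psi_i-\sin\alpha_i-\kappa\dot\rho_i,\label{eq-alpha}\\
\rho_i\dot\psi_i&=\rho_i\omega_{i+1}-\sin\psi_i-\sin\alpha_i,\label{eq-psi}\\
\rho_i\omega_i&=2\sin\alpha_i+\kappa\dot\rho_i.\label{eq-omega}
\end{align}
\end{subequations}

The state space $\mathcal M$ consists of the configurations with all $\rho_i>0$, modulo rotations and translations. It is a manifold of dimension $3n-3$, and ``null'' and ``almost every'' refer to Lebesgue measure in its charts. Only consecutive vehicles are required to be distinct, because \eqref{eq-law} involves no other distance. A maximal forward solution is denoted by $\xi(t)$, $t\in[0,T)$.

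Two symmetries will be used. A dilation of the plane rescales time, and a reflection changes the signs of all angles and of $\kappa$.

\begin{definition}
A solution is \emph{cohesive} if $\max_i\rho_i(t)$ is bounded above and bounded away from zero on $[0,T)$. The gain is \emph{nonresonant} if $\kappa\ne0$ and $\kappa\ne\cot(l\pi/n)$ for $l=1,\dots,n-1$.
\end{definition}
Cohesion concerns only the size of the whole group. It allows individual links to shrink to zero.

\subsection{Circular formation}
By \eqref{eq-sys}, the set $\Xi$ of equilibria is given by
\[
\psi_i=\alpha_i \bmod 2\pi,\qquad \sin\alpha_i/\rho_i=s\qquad\text{for all }i\text{ and some }s\in\mathbb R .
\]
The vehicles then follow one curve of constant curvature $2s$. This curvature and the arclength positions of vehicles $2,\dots,n$ relative to vehicle $1$ are local coordinates on $\Xi$. Hence $\Xi$ is a manifold of dimension $n$. The collinear formations form the hypersurface $\mathcal L=\{s=0\}$ in $\Xi$, and the circular formations form $\mathcal C=\Xi\setminus\mathcal L$. We write $\mathcal C^-$ for the part of $\mathcal C$ where $ks<0$, that is, $\kappa s>0$.

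Since $\sum_i(\alpha_i+\psi_i)=0\bmod2\pi$, we have $\sum_i\alpha_i\in\pi\mathbb Z$ on $\Xi$. For a circular formation with $\alpha_i\in(-\pi,\pi)$, it follows that $\sum_i|\alpha_i|=p\pi$ for some $p\in\{1,\dots,n-1\}$. The formation is \emph{regular} if $p=1$ and \emph{irregular} otherwise. Conversely, any bearings in $(0,\pi)$ with sum $p\pi$ are realized by placing vehicle $i+1$ at the central angle $2\alpha_i$ ahead of vehicle $i$.

\subsection{Facts from dynamical systems}
We use the following facts about smooth vector fields.
\begin{itemize}
\item[(F1)] The points whose trajectories converge to some equilibrium having an eigenvalue with positive real part form a null set. Indeed, near each such equilibrium, the trajectories that never leave lie on a center-stable manifold of positive codimension \citep[Theorem~III.7]{shu87}, and countably many such neighborhoods suffice; compare \citet{pp17}.
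\item[(F2)] Let $\mathcal N$ be a $d$-dimensional manifold of equilibria. Suppose that all but $d$ eigenvalues at $\bar\xi\in\mathcal N$ have negative real parts. Then $\bar\xi$ is Lyapunov stable, every trajectory starting near $\bar\xi$ converges exponentially to a point of $\mathcal N$, and the limit is a $C^1$ function of the initial point \citep{fen79}.
\item[(F3)] If $y'=F(y)+u(\tau)$ with $u(\tau)\to0$, then the limit set of a precompact solution is nonempty, compact, and invariant under $y'=F(y)$ \citep{mark56}.
\end{itemize}
We also use LaSalle's principle, planar index theory, and the Poincar\'e--Bendixson theorem. The last states that, in the plane or on the sphere with finitely many equilibria, the limit set of a precompact half-orbit is an equilibrium, a periodic orbit, or a union of equilibria and orbits joining them \citep{per01}.

\section{Local stability at arbitrary gain}\label{sec-local}
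We first determine which equilibria can attract. The following lemma is the model reduction of \citet{yao25}, in a form that also covers $\mathcal L$.

\begin{lemma}\label{lem-poly}
At an equilibrium, put $x_i=\cos\alpha_i/\rho_i$, $Q_i=x_i^2+\kappa sx_i+s^2$, and
\[
D_i(\lambda)=\lambda^2+(2x_i+\kappa s)\lambda+2Q_i,\qquad N_i(\lambda)=2Q_i-\kappa s\lambda .
\]
The linearization on $\mathcal M$ has characteristic polynomial $\lambda^nP(\lambda)$, where $P$ is the monic polynomial of degree $2n-3$ determined by
\begin{equation}\label{eq-poly}
\lambda(\lambda^2+4s^2)P(\lambda)=\prod_iD_i(\lambda)-\prod_iN_i(\lambda).
\end{equation}
\end{lemma}
See Appendix~\ref{app-poly} for the proof.

Let $n_+$, $n_0$ and $n_-$ be the numbers of roots of $P$ with positive, zero and negative real part. The spectral hypothesis of \citet{yao25} is $n_+=n_0=0$. Define
\begin{equation}\label{eq-qh}
q(c)=c^2+\kappa c+1,\qquad h(c)=\frac{c+\kappa}{q(c)},\qquad c_i=\cot\alpha_i .
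\end{equation}
By reflection, it suffices to treat counterclockwise formations for both signs of $\kappa$.

\begin{theorem}\label{thm-count}
Let $\kappa\ne0$, and consider a circular formation with $\alpha_i\in(0,\pi)$ and $\sum_i\alpha_i=p\pi$. Let $m$ and $m_0$ be the numbers of indices with $q(c_i)<0$ and $q(c_i)=0$, respectively. Then $P$ has no nonzero root on the imaginary axis. If $m_0=0$, then, with $H=\sum_ih(c_i)$,
\[
n_+=2p-2-m\sign\kappa+\mathbf 1_{\{H<0\}},\qquad n_0=\mathbf 1_{\{H=0\}} .
\]
If $m_0\ge1$, then
\[
n_+=2p-1-\frac{m_0}2-\Bigl(m+\frac{m_0}2\Bigr)\sign\kappa,\qquad n_0=m_0-1 .
\]
\end{theorem}
See Appendix~\ref{app-count} for the proof.

\begin{corollary}\label{cor-local}
The following statements hold for every $n\ge3$.
\begin{itemize}
\item[(i)] If $k\ne0$, every regular formation in $\mathcal C^-$ has $n_+=n_0=0$.
\item[(ii)] If $0<|k|\le2v$, every irregular formation in $\mathcal C$ has $n_+\ge1$.
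\item[(iii)] If $|k|>4v/\sqrt3$, some irregular formations in $\mathcal C^-$ have $n_+=n_0=0$. By (F2), an open set of initial states then converges to irregular formations.
\end{itemize}
\end{corollary}
\begin{proof}
We may assume $s>0$.

(i) Here $\kappa>0$, so $q(c_i)\le0$ requires $\alpha_i>\pi/2$. Thus $m+m_0\le1$. The case $m_0=1$ is immediate. If $m=1$, the inequality $n_+\ge0$ forces $H<0$, and the claim follows.

If $m=m_0=0$, we need $H>0$. This is clear unless some $c_i<-\kappa$, in which case all other bearings are acute. Since $1/h(c)=c+1/(c+\kappa)$, we have $h(c)>c/(1+c^2)$ both for $c>0$ and for $c<-\kappa$. Hence $H>\frac12\sum_i\sin2\alpha_i$. The right-hand side is the area of a convex polygon inscribed in the unit circle, so it is positive.

(ii) Here $m=0$ and $p\ge2$, so the claim is immediate unless $\kappa=2$ and $m_0\ge1$. In that case we count as in \citet{yao27}. There are $m_0$ bearings equal to $3\pi/4$, so $m_0\le4p/3$ and $n_+=2p-1-m_0\ge2p/3-1>0$.

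(iii) For $\kappa>4/\sqrt3$ we have $q(\cot(2\pi/3))=4/3-\kappa/\sqrt3<0$. Take three bearings close to $2\pi/3$ and $n-3$ small ones, with sum $2\pi$. Then $p=2$, $m=3$ and $m_0=0$, so $n_+=-1+\mathbf 1_{\{H<0\}}$. This forces $H<0$ and $n_+=n_0=0$.
\end{proof}

\section{A global convergence criterion}\label{sec-criterion}
We now leave the neighborhood of the equilibria. The starting point is a function of one link that cannot decrease, however the pursued vehicle steers.

\subsection{A monotone function for each link}
Put $b=1+\kappa^2$ and $\varphi=\arctan\kappa$, and define
\[
g(\alpha)=\cos\alpha+\kappa\sin\alpha=\frac{\cos(\alpha-\varphi)}{\cos\varphi},\qquad G(\alpha)=e^{-\kappa\alpha}g(\alpha),\qquad V_i=\frac{G(\alpha_i)}{\rho_i^{\,b}} .
\]
Here $\alpha_i(t)$ is followed continuously as a real number.

\begin{lemma}\label{lem-monotone}
Equations \eqref{eq-rho} and \eqref{eq-alpha} imply
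\begin{equation}\label{eq-Vdot}
\dot V_i=b\,e^{-\kappa\alpha_i}\rho_i^{-b-1}(1-\cos\varepsilon_i)\ge0 .
\end{equation}
Moreover, $\alpha_i(t)$ stays in an interval of length $2\pi$.
\end{lemma}
\begin{proof}
Drop the index. Since $G'(\alpha)=-be^{-\kappa\alpha}\sin\alpha$, we have
\[
\dot V=-be^{-\kappa\alpha}\rho^{-b-1}\bigl[\rho\dot\alpha\sin\alpha+g(\alpha)\dot\rho\bigr].
\]
The bracket equals $\sin\alpha\,(\sin\psi-\sin\alpha)+\cos\alpha\,(\cos\psi-\cos\alpha)=\cos\varepsilon-1$, which proves \eqref{eq-Vdot}. The sign of $g(\alpha(t))$ is therefore nondecreasing. Hence $\alpha(t)$ meets at most one zero of $g$, and consecutive zeros are $\pi$ apart.
\end{proof}

In particular, $e^{\pm\kappa\alpha_i}$ is bounded along each solution. With $C$ denoting constants that may depend on the solution, we obtain
\begin{equation}\label{eq-conseq}
g(\alpha_i)\ge-C\rho_i^{\,b},\qquad\text{and}\qquad V_i\to\infty\ \Longrightarrow\ \rho_i\to0 .
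\end{equation}

\subsection{Collisions and limit sets}
The functions $V_i$ do not by themselves keep the vehicles apart. The next lemma shows that, behind a vehicle that steers moderately, a link can vanish only through a head-on collision.

\begin{lemma}\label{lem-short}
Suppose that $\rho_i\to0$ as $t\to T\le\infty$. Suppose also that $\omega_{i+1}=a+w$, where $a$ is bounded and $C^1$, $\rho_iw\to0$, and $\int_0^T\rho_i(\dot a^2+w^2)\,dt<\infty$. Then $T<\infty$, and as $t\to T$,
\[
(\alpha_i,\psi_i)\to(\varphi,\varphi+\pi)\bmod2\pi,\qquad \frac{\rho_i}{T-t}\to2\cos\varphi,\qquad (T-t)\,\omega_i\to0 .
\]
Moreover, $\int_0^T(T-t)\,\omega_i^2\,dt<\infty$.
\end{lemma}
See Appendix~\ref{app-short} for the proof. Applying the lemma along the cycle gives the following result.

\begin{proposition}\label{prop-collision}
For every gain, the initial states of cohesive solutions with $T<\infty$ form a null set. Every cohesive solution with $T=\infty$ satisfies $\inf_t\rho_i(t)>0$ for all $i$.
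\end{proposition}
See Appendix~\ref{app-collision} for the proof.

LaSalle's principle now places the limit set of a cohesive solution with $T=\infty$ inside $\Xi$. Because the equilibria are not isolated, an endless drift along $\Xi$ must still be excluded.

\begin{proposition}\label{prop-single}
If the gain is nonresonant, every solution that stays in a compact subset of $\mathcal M$ converges to a single equilibrium.
\end{proposition}
See Appendix~\ref{app-single} for the proof.

\begin{proposition}\label{prop-line}
If $k\ne0$, the initial states of solutions that converge to a point of $\mathcal L$ form a null set.
\end{proposition}
See Appendix~\ref{app-line} for the proof. These statements combine into the criterion.

\begin{theorem}\label{thm-criterion}
Let $n\ge3$ and let the gain be nonresonant. There is a null set $\mathcal Z\subset\mathcal M$ such that every cohesive solution with $\xi(0)\notin\mathcal Z$ exists for all $t\ge0$ and converges in $\mathcal M$ to a single circular formation. The limit has $n_+=0$. If it also has $n_0=0$, the convergence is exponential.
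\end{theorem}
\begin{proof}
Let $\mathcal Z$ be the union of the null sets in Proposition~\ref{prop-collision}, Proposition~\ref{prop-line} and (F1). A cohesive solution starting outside $\mathcal Z$ has $T=\infty$, and all its distances $\rho_i$ lie in a compact subset of $(0,\infty)$. By Proposition~\ref{prop-single} it converges to an equilibrium. By the choice of $\mathcal Z$, this equilibrium is circular and has $n_+=0$. The last claim is (F2) with $\mathcal N=\Xi$.
\end{proof}

\section{Almost global convergence}\label{sec-global}
It remains to prove cohesion. We do so with a quadratic function of the positions whose variation is controlled by Lemma~\ref{lem-monotone}.

\subsection{An area estimate}
Let $A=\frac12\sum_i\im(\bar z_iz_{i+1})$ be the signed area of the pursuit polygon, and put
\[
E=4A+\kappa\sum_i\rho_i^2 .
\]

\begin{lemma}\label{lem-area}
Suppose that each $V_i$ is positive throughout, negative throughout, or zero throughout $[t_1,t_2]$. Then
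\[
|E(t_2)-E(t_1)|\le2\pi\sum_i\max_{[t_1,t_2]}\rho_i^2 .
\]
\end{lemma}
\begin{proof}
Differentiation gives
\[
\dot A=\frac12\sum_i\im\bigl(e^{-j\theta_i}(z_{i+1}-z_{i-1})\bigr)=\frac12\sum_i\rho_i(\sin\alpha_i-\sin\psi_i).
\]
By \eqref{eq-alpha}, it follows that
\[
\dot E=-2\sum_i\rho_i^2\dot\alpha_i .
\]
It therefore suffices to show, for one link, that $|\int_{t_1}^{t_2}\rho^2\dot\alpha\,dt|\le\pi\mu$, where $\mu=\max_{[t_1,t_2]}\rho^2$.

If $V\equiv0$, then $\alpha$ is constant. Otherwise $\alpha(t)$ lies between two consecutive zeros $\alpha_-$ and $\alpha_+=\alpha_-+\pi$ of $g$. Define
\[
F(t,y)=\min\bigl\{|G(y)/V(t)|^{2/b},\,\mu\bigr\},\qquad \Psi_\pm(t)=\int_{\alpha_\pm}^{\alpha(t)}F(t,y)\,dy .
\]
Then $F(t,\alpha(t))=\rho(t)^2$. Moreover, $F$ is Lipschitz and monotone in $t$, in the same direction for all $y$. For almost every $t$,
\[
\dot\Psi_\pm=\rho^2\dot\alpha+\int_{\alpha_\pm}^{\alpha(t)}\partial_tF(t,y)\,dy .
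\]
The two integral terms have fixed and opposite signs. Hence $\int_{t_1}^{t_2}\rho^2\dot\alpha\,dt$ lies between the increments of $\Psi_-$ and $\Psi_+$. Both increments have modulus at most $\pi\mu$, because $\Psi_-\in[0,\pi\mu]$ and $\Psi_+\in[-\pi\mu,0]$.
\end{proof}

\subsection{The high-gain case}
\begin{theorem}\label{thm-main}
Let $n\ge3$ and $|k|\ge2\pi nv$. Then every solution under \eqref{eq-law} is cohesive. For almost every initial state in $\mathcal M$, the solution exists for all $t\ge0$, keeps every $\rho_i$ bounded away from zero, and converges in $\mathcal M$ to a single circular formation with $n_+=0$.
\end{theorem}
\begin{proof}
By reflection, assume $\kappa\ge2\pi n$. Put $\gamma_l=\cot(l\pi/n)$. Since $|\gamma_l|<n/\pi$, the gain is nonresonant. By Theorem~\ref{thm-criterion}, only cohesion has to be proved.

Expand $z_i=\sum_{l=0}^{n-1}\hat z_le^{2\pi jli/n}$, so that $A=\frac n2\sum_l|\hat z_l|^2\sin(2\pi l/n)$. The edges $z_{i+1}-z_i$ have Fourier coefficients $\hat w_l=(e^{2\pi jl/n}-1)\hat z_l$, with $\hat w_0=0$. Therefore
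\[
\sum_i\rho_i^2=n\sum_{l=1}^{n-1}|\hat w_l|^2,\qquad E=n\sum_{l=1}^{n-1}(\kappa+\gamma_l)|\hat w_l|^2 .
\]
Thus $E$ is bounded above and below by positive multiples of $\max_i\rho_i^2$. The Cauchy--Schwarz inequality gives, for each $i$,
\begin{equation}\label{eq-eta}
\rho_i^2\le\Bigl(\sum_l|\hat w_l|\Bigr)^2\le\frac{\eta E}{2\pi n},\qquad\text{where}\quad \eta=2\pi\sum_{l=1}^{n-1}\frac1{\kappa+\gamma_l} .
\end{equation}
We have $\gamma_{n-l}=-\gamma_l$, $\sum_l\gamma_l^2=(n-1)(n-2)/3<n^2$, and $\kappa^2-\gamma_l^2>n^2$. Hence
\[
\eta=\frac{2\pi}\kappa\Bigl(n-1+\sum_l\frac{\gamma_l^2}{\kappa^2-\gamma_l^2}\Bigr)<\frac{2\pi n}\kappa\le1 .
\]

By monotonicity, there is $t_0<T$ after which every $\sign V_i$ is constant. Fix $t\in[t_0,T)$ and let $E^*=\max_{[t_0,t]}E$. By Lemma~\ref{lem-area} and \eqref{eq-eta}, any two values of $E$ on $[t_0,t]$ differ by at most $\eta E^*$. So both $E(t_0)$ and $E(t)$ lie in $[(1-\eta)E^*,E^*]$, which gives
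\[
(1-\eta)E(t_0)\le E(t)\le\frac{E(t_0)}{1-\eta} .
\]
The solution is therefore cohesive.
\end{proof}

The exceptional set cannot be empty, since it contains $\mathcal L$. The next theorem shows that the threshold $2\pi nv$ cannot be lowered to $v\cot(\pi/n)\sim nv/\pi$, so its order in $n$ is optimal.

\begin{theorem}\label{thm-collapse}
Let $n\ge3$ and $|k|=v\cot(\pi/n)$. There is a nonempty open set of initial states for which $T<\infty$ and $\max_i\rho_i(t)\to0$ as $t\to T$.
\end{theorem}
See Appendix~\ref{app-collapse} for the proof.

\subsection{An explicit region for other gains}
Define the open, dilation-invariant set
\[
\mathcal D=\Bigl\{\xi\in\mathcal M:\ |\alpha_i-\varphi|<\frac\pi2\ \text{ for all }i,\quad |E|>2\pi\sum_i\frac{\rho_i^2}{G(\alpha_i)^{2/b}}\Bigr\}.
\]

\begin{theorem}\label{thm-region}
Let $n\ge3$ and let the gain be nonresonant. From almost every state in $\mathcal D$, the solution exists for all $t\ge0$ and converges to a single circular formation with $n_+=0$. If in addition $|k|\le2v$, this formation is regular.
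\end{theorem}
\begin{proof}
Each $V_i$ is initially positive, so $|\alpha_i-\varphi|<\pi/2$ for all $t$. On this interval, the formula for $G'$ shows that $0<G\le G(0)=1$. Hence $\rho_i(t)^2\le V_i(0)^{-2/b}$. Lemma~\ref{lem-area} then gives
\[
|E(t)|\ge|E(0)|-2\pi\sum_iV_i(0)^{-2/b}>0 .
\]
Since $|E|\le C\max_i\rho_i^2$, the solution is cohesive. Now apply Theorem~\ref{thm-criterion} and Corollary~\ref{cor-local}(ii).
\end{proof}

\begin{remark}
The gains $k=\pm2v$ are nonresonant for every $n$, because $(2+j)/(2-j)$ is not a root of unity. For large groups, $\mathcal D$ contains states far from any circle. To see this, fix $k$ and a closed unit-speed $C^1$ curve of nonzero signed area, possibly self-intersecting. Place $n$ vehicles on it in pursuit order, equally spaced and heading along it. As $n\to\infty$, we have $\max_i|\alpha_i|\to0$ and $\sum_i\rho_i^2\to0$, while $E$ tends to four times the area. The state therefore lies in $\mathcal D$ for all large $n$.
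\end{remark}

\section{Concluding remarks}\label{sec-conclusion}
For every $n\ge3$ and $|k|\ge2\pi nv$, the law \eqref{eq-law} produces a circular formation from almost every initial state. At any other nonresonant gain, the only obstructions outside a null set are that the size of the group may be unbounded or may come arbitrarily close to zero.

Three questions remain open. The best threshold for almost global convergence lies between $v\cot(\pi/n)$ and $2\pi nv$, and we have not determined it. Our counterexample uses a resonant gain, so almost global convergence at $k=\pm2v$ is neither proved nor excluded. Finally, Lemma~\ref{lem-monotone} uses the fact that each vehicle has one target, and we do not know an analogue for the averaged law on general graphs.

\appendix
\numberwithin{equation}{section}
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem-poly}}\label{app-poly}
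First regard \eqref{eq-sys} as a system in $3n$ unconstrained variables. Use the coordinates $x_i$, $a_i=2\sin\alpha_i/\rho_i$ and $\varepsilon_i$. To first order at an equilibrium,
\[
\dot\rho_i/\rho_i=-s\varepsilon_i,\qquad \dot\alpha_i=(x_i+\kappa s)\varepsilon_i,\qquad \omega_i=a_i-\kappa s\varepsilon_i .
\]
Since $\dot\varepsilon_i=\omega_{i+1}-\omega_i-2\dot\alpha_i$, the linearized equations include
\[
\dot a_i=2Q_i\varepsilon_i,\qquad \dot\varepsilon_i=a_{i+1}-a_i-\kappa s\varepsilon_{i+1}-(2x_i+\kappa s)\varepsilon_i .
\]
The variations of the $x_i$ occur on no right-hand side, so they contribute a factor $\lambda^n$. Eliminating the $a_i$ leaves the cyclic system $D_i\varepsilon_i-N_{i+1}\varepsilon_{i+1}=0$. The unconstrained characteristic polynomial is thus $\lambda^n(\prod_iD_i-\prod_iN_i)$.

The unconstrained system describes an open chain of vehicles $1,\dots,n+1$ in which the last one steers at the rate $\omega_1$. Its position $w$ and heading $\vartheta$ in the frame of vehicle $1$ satisfy
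\[
\dot w=e^{j\vartheta}-1-j\omega_1w,\qquad \dot\vartheta=0 .
\]
The manifold $\mathcal M$ is the regular level set $(w,\vartheta)=(0,0)$, and $\omega_1=2s$ at the equilibrium. So the map induced on the quotient by the tangent space of $\mathcal M$ has characteristic polynomial $\lambda(\lambda^2+4s^2)$. Finally, the characteristic polynomial on $\mathcal M$ is divisible by $\lambda^n$, because $\dim\Xi=n$. \qed

\subsection{Proof of Theorem~\ref{thm-count}}\label{app-count}
Dilate so that $s=1$. Then $x_i=c_i$ and $Q_i=q(c_i)$. Direct expansion gives, for real $y$,
\begin{gather}
|D_i(jy)|^2-|N_i(jy)|^2=y^2(y^2-4),\label{eq-modulus}\\
D_i(2j)=2(c_i+j)(c_i+j+\kappa),\qquad N_i(2j)=2(c_i-j)(c_i+j+\kappa).\label{eq-phase}
\end{gather}
Let $L(y)=\prod_iD_i(jy)/N_i(jy)$. By \eqref{eq-modulus}, we have $|L|<1$ on $(0,2)$, $|L|>1$ on $(2,\infty)$, and $L'(2)\ne0$. By \eqref{eq-phase}, $D_i(2j)/N_i(2j)=e^{2j\alpha_i}$, so $L(2)=1$. Thus $\pm2j$ are the only nonzero imaginary roots of the right-hand side of \eqref{eq-poly}, and they are simple. Hence $P$ has no nonzero imaginary root.

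The increment of $\arg P(jy)$ over $0<y<\infty$ is therefore $\frac\pi2(n_--n_+)$. To compute it, write the right-hand side of \eqref{eq-poly} as $-(1-L)\prod_iN_i$ on $(0,2)$ and as $(1-1/L)\prod_iD_i$ on $(2,\infty)$. The factors $1-L$ and $1-1/L$ have positive real parts on their respective intervals. Their principal arguments have the same limit $\arg L'(2)$ at $y=2$, and the second factor tends to $1$ at infinity. Consequently,
\begin{equation}\label{eq-arg}
\frac\pi2(n_--n_+)=\sum_i\Theta_i-\vartheta_0,\qquad \vartheta_0=\lim_{y\downarrow0}\arg\bigl(1-L(y)\bigr),
\end{equation}
where $\Theta_i$ is the increment of $\arg N_i(jy)$ on $(0,2)$ plus that of $\arg D_i(jy)$ on $(2,\infty)$.

Regard $\Theta_i$ as a function of $(\alpha_i,\kappa)\in(0,\pi)\times\mathbb R$. The increment of $\arg D_i$ is continuous everywhere. That of $\arg N_i$ equals $-\arctan(\kappa/Q_i)$ if $Q_i\ne0$, and zero if $Q_i=0$. Where $Q_i\ne0$, \eqref{eq-phase} gives $\Theta_i+2\alpha_i\in\pi\mathbb Z$, so this sum is locally constant.

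The region $Q_i>0$ is connected, since $\kappa$ can be moved to zero within it. At $(\pi/2,0)$ we have $\Theta_i=0$, so $\Theta_i=\pi-2\alpha_i$ on the whole region. Now vary $\kappa$ at fixed $\alpha_i$. The value of $\Theta_i$ jumps by $\frac\pi2\sign\kappa$ when $Q_i$ reaches zero, and by the same amount when $Q_i$ becomes negative. Therefore
\begin{equation}\label{eq-Theta}
\sum_i\Theta_i=(n-2p)\pi+\Bigl(m+\frac{m_0}2\Bigr)\pi\sign\kappa .
\end{equation}

Suppose $m_0=0$. Then $1-L(y)=-jHy+By^2+O(y^3)$ with $B$ real. If $H=0$, \eqref{eq-modulus} gives $B=\frac12\sum_iQ_i^{-2}>0$. Hence $n_0=\mathbf 1_{\{H=0\}}$ and $\vartheta_0=-\frac\pi2\sign H$, where $\sign0=0$.

Suppose $m_0\ge1$. If $Q_i=0$, then $N_i=-\kappa\lambda$, $D_i=\lambda(\lambda+\kappa+2c_i)$ and $(\kappa+2c_i)^2=\kappa^2-4$. So $L(0^+)$ is real and has modulus less than one. Hence $n_0=m_0-1$ and $\vartheta_0=0$.

In both cases, the formula for $n_+$ follows from \eqref{eq-arg}, \eqref{eq-Theta} and $n_-+n_+=2n-3-n_0$. \qed

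\subsection{Proof of Lemma~\ref{lem-short}}\label{app-short}
We twice use the following observation. Let $J$ be a real matrix with no eigenvalue on the imaginary axis. Then
\begin{equation}\label{eq-L2}
y'=Jy+o(|y|)+u,\quad y\to0,\quad u\in L^2\qquad\Longrightarrow\qquad y\in L^2 .
\end{equation}
Indeed, Lyapunov's equation on the stable and unstable subspaces gives a symmetric matrix $R$ with $RJ+J^\top R\le-I$. Eventually $(y^\top Ry)'\le-\frac12|y|^2+C|u|^2$, and integration proves the claim.

Drop the index $i$, and let a prime denote the derivative in $\tau=\int dt/\rho$. We have $\tau\to\infty$ as $t\to T$, because $\rho$ is bounded if $T=\infty$ and $\rho\le2(T-t)$ otherwise. On the torus,
\begin{equation}\label{eq-torus}
\alpha'=\sin\psi-\sin\alpha-\kappa(\cos\psi-\cos\alpha),\qquad \psi'=-\sin\psi-\sin\alpha+\rho\,\omega_{i+1}.
\end{equation}
The forcing $\rho\,\omega_{i+1}$ tends to zero. By (F3), the limit set $\Omega$ is invariant under the unforced system. By \eqref{eq-conseq}, it lies in $\{g(\alpha)\ge0\}$.

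At an unforced equilibrium, either $\psi=-\alpha$ and $\sin\alpha=0$, or $\psi=\alpha+\pi$ and $\tan\alpha=\kappa$. The only equilibria with $g(\alpha)\ge0$ are thus $O=(0,0)$ and $S=(\varphi,\varphi+\pi)$. Their Jacobians are
\[
\begin{bmatrix}-1&1\\-1&-1\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}-\sec\varphi&-\sec\varphi\\-\cos\varphi&\cos\varphi\end{bmatrix}.
\]
So $O$ is a hyperbolic sink and $S$ is a hyperbolic saddle.

\emph{Step 1: $O\notin\Omega$.} Otherwise the solution converges to $O$, since $O$ is a hyperbolic sink and the forcing tends to zero. Put $\nu=2\sin\alpha-\rho a$, and take the representative of $\varepsilon$ that tends to zero. Near $O$ we have $\sin\psi-\sin\alpha=\varepsilon+o(\varepsilon)$ and $\cos\psi-\cos\alpha=o(\varepsilon)$. Hence
\[
\nu'=2\varepsilon+o(\varepsilon)-\rho^2\dot a,\qquad \varepsilon'=-\nu-2\varepsilon+o(\varepsilon)+\rho w .
\]
The linear part has eigenvalues $-1\pm j$, and
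\[
\int(\rho^4\dot a^2+\rho^2w^2)\,d\tau=\int(\rho^3\dot a^2+\rho w^2)\,dt<\infty .
\]
By \eqref{eq-L2}, $\varepsilon\in L^2(d\tau)$. Eventually $V>0$, and \eqref{eq-Vdot} gives $(\log V)'=b(1-\cos\varepsilon)/g(\alpha)$, which is integrable. So $V$ is bounded, and $\rho^b=G(\alpha)/V$ does not tend to zero. This is a contradiction.

\emph{Step 2: $\cos\psi\le0$ on $\Omega$.} Suppose that an unforced orbit in $\Omega$ starts with $\cos\psi>0$. Attach to it a length $\varrho>0$ satisfying $\varrho'=\varrho(\cos\psi-\cos\alpha)$. This describes the pursuit of a vehicle moving on a line, so Lemma~\ref{lem-monotone} applies. We compute
\[
(\varrho\cos\psi)'=\varrho\bigl(1-\cos(\alpha+\psi)\bigr)\ge0,
\]
so $\varrho$ is bounded away from zero in forward time.

The corresponding $V$ is nonnegative. It cannot vanish identically, since then $\psi=\alpha$ would be a constant zero of $g$, whereas $\psi'=-2\sin\alpha\ne0$. So $V$ becomes positive, and $\varrho$ is bounded above. By LaSalle's principle, the limit points of the orbit satisfy $\psi=\alpha$ and $\sin\alpha=0$. This gives $O\in\Omega$, contrary to Step~1.

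\emph{Step 3: $\Omega=\{S\}$.} The set $\Omega$ lies in the planar rectangle $\{g(\alpha)\ge0,\ \cos\psi\le0\}$, whose only equilibrium is the saddle $S$. By index theory, a periodic orbit or a homoclinic loop in the rectangle would enclose another equilibrium. So neither exists. By the Poincar\'e--Bendixson theorem, every orbit in $\Omega$ then tends to $S$ in both time directions. As there is no homoclinic loop, the orbit equals $S$.

It follows that $\dot\rho\to-2\cos\varphi<0$. Hence $T<\infty$ and $\rho/(T-t)\to2\cos\varphi$. Since $T<\infty$, we have $\int(\rho\,\omega_{i+1})^2d\tau=\int\rho(a+w)^2dt<\infty$. So \eqref{eq-L2} gives $(\alpha,\psi)-S\in L^2(d\tau)$. Finally,
\[
\rho\,\omega_i=2\sin\alpha+\kappa(\cos\psi-\cos\alpha)
\]
is a smooth function that vanishes at $S$. Thus $\rho\,\omega_i\to0$ and $\int\rho\,\omega_i^2\,dt<\infty$, which are the remaining claims. \qed

\subsection{Proof of Proposition~\ref{prop-collision}}\label{app-collision}
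\emph{The case $T<\infty$.} The positions converge as $t\to T$, because the speeds are one. The set $\mathcal K=\{i:\rho_i\to0\}$ is nonempty by maximality of $T$, and it omits some index by cohesion. For $l\notin\mathcal K$, the rate $\omega_l$ is bounded, so $\theta_l$ converges as well.

If $i\in\mathcal K$ and $i+1\notin\mathcal K$, Lemma~\ref{lem-short} applies to link $i$ with $a=0$ and $w=\omega_{i+1}$. If it applies to link $i$ and $i-1\in\mathcal K$, then $\rho_{i-1}\le2(T-t)$. Its conclusion for link $i$ therefore supplies its hypothesis for link $i-1$, with $a=0$ and $w=\omega_i$. By induction, the conclusion holds for all $i\in\mathcal K$.

Fix $i_0\in\mathcal K$ with $i_0+1\notin\mathcal K$. On the space of configurations, before the quotient by rigid motions, use the coordinates
\[
(z_l,\theta_l)_{l\notin\mathcal K},\qquad (\alpha_i,\psi_i)_{i\in\mathcal K},\qquad r=\rho_{i_0},\qquad u_i=\rho_i/r\quad(i\in\mathcal K\setminus\{i_0\}).
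\]
They determine all positions and headings smoothly, since vehicle $i$ is recovered from vehicle $i+1$ and $(\rho_i,\alpha_i,\psi_i)$. Multiply the vector field by $r$. By \eqref{eq-sys}, the result extends smoothly across $r=0$ on the region where all $u_i>0$ and $\rho_l>0$ for $l\notin\mathcal K$.

In the new time, which tends to infinity, our solution converges to a point of this region with $r=0$, $u_i=1$ and $(\alpha_i,\psi_i)=S$. This point is therefore an equilibrium. The equations for $(r,\alpha_{i_0},\psi_{i_0})$ are $r'=r(\cos\psi_{i_0}-\cos\alpha_{i_0})$ and \eqref{eq-torus}, where $\omega_{i_0+1}$ is smooth. Their linearization at $r=0$ involves no other variable. Hence the positive eigenvalue of the saddle $S$ is an eigenvalue of the full linearization.

By (F1), the initial states in question form a null set for each of the finitely many choices of $\mathcal K$ and $i_0$. The set is invariant under rigid motions, so its image in $\mathcal M$ is null.

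\emph{The case $T=\infty$.} Let $\mathcal J$ be the set of indices for which $V_i$ is bounded. By \eqref{eq-conseq}, $\rho_i\to0$ for $i\notin\mathcal J$, so $\mathcal J$ is nonempty by cohesion. For $i\in\mathcal J$, \eqref{eq-Vdot} and the upper bound on $\rho_i$ give $\int_0^\infty(1-\cos\varepsilon_i)\rho_i^{-2}\,dt<\infty$. Also, $\dot\rho_i^2+(\rho_i\dot\alpha_i+\kappa\dot\rho_i)^2=2(1-\cos\varepsilon_i)$. Hence
\begin{equation}\label{eq-square}
\dot\rho_i/\rho_i,\ \dot\alpha_i\in L^2(0,\infty)\qquad(i\in\mathcal J).
\end{equation}

We claim that $\inf_t\rho_i>0$ for $i\in\mathcal J$. Suppose instead that $\rho_i(t_\nu)\to0$ along some sequence $t_\nu\to\infty$. Pass to a subsequence along which every $\rho_l(t_\nu)$ has a limit $\rho_l^*$. Then $\rho_l\to\rho_l^*$ uniformly on the windows $W_\nu=[t_\nu,t_\nu+1]$. This follows from \eqref{eq-square} for $l\in\mathcal J$, and from $\rho_l\to0$ for $l\notin\mathcal J$.

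Since $G(\alpha_i)=V_i\rho_i^{\,b}$, we have $g(\alpha_i)\to0$ on these windows, and so $|\sin\alpha_i|\to\cos\varphi>0$. Put $a_i=2\sin\alpha_i/\rho_i$. Then $|a_i(t_\nu)|\to\infty$, and \eqref{eq-square} gives $a_i/a_i(t_\nu)\to1$ uniformly on $W_\nu$. By \eqref{eq-omega} and \eqref{eq-square}, $\omega_i/a_i(t_\nu)\to1$ in $L^1(W_\nu)$. Hence, uniformly for $t\in W_\nu$,
\[
z_i(t)-z_i(t_\nu)=\frac1{a_i(t_\nu)}\int_{t_\nu}^te^{j\theta_i}\dot\theta_i\,dt+o(1)=o(1),
\]
because the integral has modulus at most two.

Let $l$ be the first index after $i$ with $\rho_l^*>0$, which exists by cohesion. Then $z_l-z_i\to0$ uniformly on $W_\nu$, so the displacement of vehicle $l$ also tends to zero uniformly. But $|\omega_l|\le C$ on these windows for some $C\ge1$. At unit speed, vehicle $l$ is then displaced by at least $1/(2C)$ in time $1/C$. This contradiction proves the claim.

It remains to show that $\mathcal J$ contains every index. Otherwise choose $i\notin\mathcal J$ with $i+1\in\mathcal J$. Write $\omega_{i+1}=a+w$ with $a=2\sin\alpha_{i+1}/\rho_{i+1}$ and $w=\kappa\dot\rho_{i+1}/\rho_{i+1}$. By the claim and \eqref{eq-square}, $a$ and $w$ are bounded and $\dot a,w\in L^2$. Lemma~\ref{lem-short} then gives $T<\infty$, a contradiction. \qed

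\subsection{Proof of Proposition~\ref{prop-single}}\label{app-single}
Lift the $\alpha_i$ to real numbers. By Lemma~\ref{lem-monotone}, the lifted solution is precompact. Its limit set $\Omega$ is thus compact, connected and invariant, and each $V_i$ has a constant value $V_i^*$ on it. By \eqref{eq-Vdot}, $\psi_i=\alpha_i$ on $\Omega$. Then $\rho_i$, $\alpha_i$ and hence $\psi_i$ are constant along orbits in $\Omega$, so $\Omega$ consists of equilibria. By connectedness, $\sum_i\alpha_i$ is a constant multiple of $\pi$ on $\Omega$.

Suppose that $\Omega$ is not a single point. Then it is infinite and has no isolated point.

\emph{Step 1: reduction to an identity.} Each value of $s$ is taken at only finitely many points of $\Omega$. Indeed, if $V_i^*\ne0$, then $\rho_i=(G(\alpha_i)/V_i^*)^{1/b}$, and $s=\sin\alpha_i/\rho_i$ is a nonconstant analytic function of $\alpha_i$. If $V_i^*=0$, then $g(\alpha_i)=0$ and $\rho_i=\sin\alpha_i/s$.

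Moreover, $q(c_i)=0$ implies $V_i^*\ne0$, because $q(-\kappa)=1$. So this equation allows only finitely many values of $s$. We can therefore choose a point of $\Omega$ where $s\ne0$ and all $q(c_i)\ne0$.

Put $\sigma=\log|s|$. The equations $V_i=V_i^*$ and $\sin\alpha_i/\rho_i=s$ have the differentials
\[
d\alpha_i+(c_i+\kappa)\,d\log\rho_i=0,\qquad c_i\,d\alpha_i-d\log\rho_i=d\sigma,
\]
with determinant $-q(c_i)\ne0$. Near the chosen point, they define an analytic curve parametrized by $\sigma$, along which
\begin{equation}\label{eq-ode}
\frac{d\alpha_i}{d\sigma}=h(c_i),\qquad \frac{dc_i}{d\sigma}=f(c_i),\qquad f(c)=-\frac{(1+c^2)(c+\kappa)}{q(c)} .
\end{equation}
Points of $\Omega$ accumulate on this curve, so $\sum_i\alpha_i$ is constant along it. Thus
\begin{equation}\label{eq-identity}
\sum_ih(c_i(\sigma))\equiv0 .
\end{equation}
If every $c_i$ were equal to $-\kappa$, all bearings would agree modulo $\pi$. Then $n\alpha_1\in\pi\mathbb Z$, and the gain would be resonant. So we may assume that $c_1$ is a nonconstant solution of \eqref{eq-ode}. We refute \eqref{eq-identity} by continuing it to complex $\sigma$.

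\emph{Step 2: analytic continuation.} On the Riemann sphere, the vector field $f$ has four simple zeros, namely $j$, $-j$, $-\kappa$ and $\infty$. Its poles are the roots of $q$. At the zeros,
\begin{equation}\label{eq-values}
\re h(\pm j)=1/\kappa,\qquad h(-\kappa)=h(\infty)=0 .
\end{equation}
By local existence and compactness of the sphere, a solution can be continued along any path in the $\sigma$-plane until it tends to a pole. A nonconstant solution never meets a zero, and along it $d\sigma=dc/f$. Paths with given endpoints in the sphere minus the four zeros fall into countably many homotopy classes. So there is a countable set $\Sigma\subset\mathbb C$ such that all $c_i$, and with them \eqref{eq-identity}, can be continued along every path that avoids $\Sigma$ after its initial point.

Likewise, the integrals of $dc/f$ over closed paths and over paths joining poles form a countable set $\Lambda$. Choose $\upsilon\in\mathbb C$ such that $\re(\upsilon f'(j))<0$ and no nonzero element of $\Lambda$ is a real multiple of $\upsilon$. Consider the flow of $\upsilon f$ in real time. It has no periodic orbit and no orbit joining poles. Each zero is a sink or a source, because a purely imaginary eigenvalue would make the integral around that zero a nonzero real multiple of $\upsilon$. The zero $j$ is a sink.

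Multiplying $\upsilon f$ by $|q(c)|^2/(1+|c|^2)^2$ gives a smooth field on the sphere with the same orbits, in which the poles become equilibria. By the Poincar\'e--Bendixson theorem, every orbit tends to a zero or a pole. A pole is reached in finite time under $\upsilon f$, since $dc/f$ is holomorphic there. Thus every trajectory of $\upsilon f$ that exists for all positive times converges to a zero.

Join the initial value of $c_1$ to a point in the open basin of $j$ by a path that avoids zeros and poles. Integrating $dc/f$ gives a path in the $\sigma$-plane along which $c_1$ is continued to that point. Append the ray with direction $\upsilon$. Since $\Sigma$ is countable, a small polygonal perturbation of the finite part, including its endpoint, makes the whole path avoid $\Sigma$ after its initial point.

Along the ray, $c_1$ tends to $j$ and every $c_i$ tends to a zero of $f$. By \eqref{eq-values}, $\kappa\re\sum_ih(c_i)$ tends to a positive integer. This contradicts \eqref{eq-identity}. \qed

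\subsection{Proof of Proposition~\ref{prop-line}}\label{app-line}
By reflection, assume $\kappa>0$. At a point of $\mathcal L$, each $\alpha_i$ is $0$ or $\pi$. Let $p$ be the number of bearings equal to $\pi$. Closure of the polygon gives $\sum_ix_i^{-1}=\sum_i\rho_i\cos\alpha_i=0$, so $1\le p\le n-1$.

For $s=0$ we have $|D_i(jy)|^2-|N_i(jy)|^2=y^4$. So zero is the only possible imaginary root of $P$. Since $D_i/N_i=1+\lambda/x_i+\lambda^2/(2x_i^2)$ and $\sum_ix_i^{-1}=0$,
\[
\log\prod_i\frac{D_i}{N_i}=-\frac{\lambda^3}6\sum_ix_i^{-3}+\frac{\lambda^4}8\sum_ix_i^{-4}+O(\lambda^5).
\]
By \eqref{eq-poly}, $n_0\le1$. If $p=1$, say with $\alpha_n=\pi$, then $n\ge3$ gives
\[
\sum_ix_i^{-3}=\sum_{i<n}\rho_i^3-\Bigl(\sum_{i<n}\rho_i\Bigr)^3<0,
\]
and so $n_0=0$.

The point is a limit of circular formations with $s>0$, $\sum_i\alpha_i=p\pi$ and $m=m_0=0$. The roots of $P$ depend continuously on the equilibrium.

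If $p\ge2$, these formations have $n_+\ge2$ by Theorem~\ref{thm-count}. So $n_++n_0\ge2$ at the limit, which gives $n_+\ge1$. Such points are covered by (F1).

If $p=1$, Corollary~\ref{cor-local}(i) gives $n_+=0$ at the limit, so (F2) applies with $\mathcal N=\Xi$. The limit map is $C^1$ and restricts to the identity on $\Xi$. It is therefore a submersion near the point, and the local preimage of the hypersurface $\mathcal L$ is null. Countably many such neighborhoods cover the points with $p=1$. A solution converging to one of these points lies in one of the local null sets at some integer time. Since the flow maps are local diffeomorphisms, the initial states of such solutions form a null set. \qed

\subsection{Proof of Theorem~\ref{thm-collapse}}\label{app-collapse}
By reflection, take $\kappa=-\cot\delta$, where $\delta=\pi/n$. Then $g(\delta)=0$ and $g'(\delta)=-1/\sin\delta$. With $\delta_i=(\alpha_i+\psi_i)/2$, system \eqref{eq-sys} becomes
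\begin{equation}\label{eq-half}
\dot\rho_i=-2\sin\delta_i\sin(\delta_i-\alpha_i),\qquad
\rho_i\dot\alpha_i=2g(\delta_i)\sin(\delta_i-\alpha_i),\qquad
2\dot\delta_i=\omega_{i+1}-\omega_i .
\end{equation}
Put $\bar\rho=(\prod_i\rho_i)^{1/n}$, $r_i=\log(\rho_i/\bar\rho)$ and $d\tau=dt/\bar\rho$. The variables $(r_i,\alpha_i,\delta_i)$, with $\sum_ir_i=0$, satisfy an autonomous system of dimension $3n-1$. The quotient $\mathcal M'$ of $\mathcal M$ by dilations is an invariant submanifold of dimension $3n-4$. It contains the curve of equilibria
\[
\Gamma(\chi):\qquad r_i=0,\qquad \alpha_i=\delta-\chi,\qquad \delta_i=\delta .
\]
These are regular $n$-gons with $(\log\bar\rho)'=-2\sin\delta\sin\chi$, so they shrink when $\chi>0$ is small. We verify the hypothesis of (F2) at such points.

The point $\Gamma(0)$ comes from a circular formation with $p=1$, $c_i=-\kappa$, $q(c_i)=1$ and $H=0$. Theorem~\ref{thm-count} gives $n_+=0$ and $n_0=1$. The quotient by dilations removes one zero eigenvalue. So the linearization on $\mathcal M'$ at $\Gamma(0)$ has $n$ zero eigenvalues and $2n-4$ eigenvalues with negative real parts. The latter keep negative real parts for small $\chi$, and we need only follow the former.

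The Jacobian of the $(3n-1)$-dimensional system at $\Gamma(\chi)$ commutes with the cyclic shift. It splits into blocks $J_\zeta(\chi)$ indexed by the $n$th roots of unity. Denote variations by a tilde. The tangent space of $\mathcal M'$ lies in the invariant hyperplane $\sum_i\tilde\delta_i=0$. Within this hyperplane, the block for $\zeta=1$ is the line tangent to $\Gamma$, and its eigenvalue is zero.

For $\zeta\ne1$, the block acts on $(\tilde r,\tilde\alpha,\tilde\delta)$. By Appendix~\ref{app-poly}, $J_\zeta(0)$ has characteristic polynomial $\lambda(D_1-\zeta N_1)$, evaluated for the formation with $\rho_i=1$. Since $Q_1=s^2\ne0$, zero is a simple eigenvalue. For its eigenvector, the first equation of \eqref{eq-half} gives $\tilde\delta=\tilde\alpha$, and the third then gives $\tilde r=\tilde\alpha\cot\delta$. In particular, $\tilde\alpha\ne0$.

This eigenvalue continues to an eigenvalue $\lambda_\zeta(\chi)$, whose eigenvector satisfies $\tilde\delta/\tilde\alpha\to1$ as $\chi\to0$. Because $g(\delta)=0$, linearizing the second equation of \eqref{eq-half} gives exactly
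\[
\lambda_\zeta(\chi)\,\tilde\alpha=-\frac{2\sin\chi}{\sin\delta}\,\tilde\delta .
\]
Hence $\re\lambda_\zeta(\chi)<0$ for small $\chi>0$.

The $n$ eigenvalues near zero on $\mathcal M'$ must be $0$ and these $n-1$ numbers, since the hyperplane has no other eigenvalues near zero. So (F2) applies at $\Gamma(\chi)$ with $d=1$. Every solution starting sufficiently close to $\Gamma(\chi)$ stays close to it for all $\tau\ge0$, and thus satisfies $(\log\bar\rho)'\le-\sin\delta\sin\chi$. Consequently, $T=\int_0^\infty\bar\rho\,d\tau<\infty$ and all $\rho_i=\bar\rho\,e^{r_i}$ tend to zero. The preimage of this neighborhood in $\mathcal M$ is the required open set. \qed

\end{document}
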